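\documentclass[]{article}

\usepackage[a4paper,left=32mm,right=32mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\Large\bf A single player and an equally fast mass of agents:\\ when is running straight optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the zero-sum game in $\R^d$ between a single player and a mass transported by an $L$-Lipschitz field, both with maximal speed one. Let the payoff be the mass within distance $r$ of the player at the final time $T$, and let the mass start within distance $R$. If $L\ge 1/r$ and $T\ge (R^2-r^2)/(2r)$, we prove that a straight run is optimal for the player and we give the value explicitly. The condition on $L$ is sharp for $d\ge2$. The one on $T$ is sharp up to a universal factor for $d\ge3$ and large $R/r$. For any $L>0$, any compactly supported density and any continuous quasi-concave payoff of the final density seen from the player, we also prove that straight runs are optimal as $T\to\infty$, and we compute the limit of the value.
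\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary: 49N75; Secondary: 49N70; 91A24; 35Q49.

\section{Introduction}

This work asks whether a single player has anything to gain from changing direction when it is chased by a mass of agents as fast as itself.

The game is the one introduced by Bagagiolo, Capuani and Marzufero in \cite{BCM}. The position $x$ of the player and the density $m$ of the mass evolve in $\R^d$ according to
\begin{equation}\label{dyn}
x'(s)=\alpha(s),\quad x(0)=0,\qquad\quad m_s+\div(\beta m)=0,\quad m(\cdot,0)=\bar m .
\end{equation}
We use the controls of \cite[\S5]{BCM}, in any dimension and with the common speed normalized to one. Thus $|\alpha|\le1$, $|\beta|\le1$, and $\beta$ is $L$-Lipschitz in space. The Sobolev bounds used in \cite[\S\S2--4]{BCM} for the Isaacs equation are not imposed. The player minimizes, and the mass maximizes, a function of the final density seen from the player:
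\[
J(\alpha,\beta)=F\big(m(x(T)+\cdot\,,T)\big).
\]
We denote the lower value by $V_T(\bar m)$. Throughout, $B(y,\varrho)$ is a closed ball and $m(E)=\int_E m$. Our main case is the \emph{accumulation game}
\begin{equation}\label{acc}
F(m)=m\big(B(0,r)\big),\qquad r>0 .
\end{equation}
For $d=1$ and $L\ge1/r$ this is the first example of \cite{BCM}. An ansatz for its value is proposed there, and the general solution is left open.

A player who runs at full speed in a direction $u$ can only be reached by the agents starting in $B(Tu,T+r)$. For $d\ge2$, the agents on the boundary of this ball must head exactly for the point $Tu$, which they do not know in advance. One may therefore expect feints to be profitable. Our first result says that they are not, once the horizon exceeds an explicit threshold. If
\[
L\ge\frac1r,\qquad \supp\bar m\subset B(0,R),\qquad T\ge\frac{R^2-r^2}{2r},
\]
then in every dimension the accumulation game has the value
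\begin{equation}\label{formula}
V_T(\bar m)=\min_{|u|=1}\bar m\big(B(Tu,T+r)\big)
\end{equation}
(Theorem \ref{exact}). No smoothness or symmetry of $\bar m$ is needed, and the player may be surrounded. The proof exhibits one feedback field, independent of $\bar m$, which drives all the agents at once.

Neither threshold can be removed. For $d\ge2$ and $L<1/r$, formula \eqref{formula} fails at every horizon if $\bar m$ is positive on a neighborhood of $B(0,r)$ (Proposition \ref{stiff}). For $d\ge3$ and $R/r$ large, there are masses against which one turn beats every straight run at the horizon $T=R^2/(3600\,r)$ (Theorem \ref{turn}). For $d=2$ our example only reaches horizons of order $R^{3/2}r^{-1/2}$, so the order of the planar threshold remains open. For $d=1$ and $L\ge1/r$ we find the value at all horizons (\S\ref{oned}).

Our second result concerns general payoffs. Write $\nu\preceq_u\bar m$ if
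\[
\nu(\{z\cdot u\ge c\})\le\bar m(\{z\cdot u\ge c\})\qquad\text{for all }c\in\R .
\]
During a full-speed run in the direction $u$ no agent gains ground on the player in that direction, so the final relative density $\nu$ satisfies $\nu\preceq_u\bar m$. In the long run this is the only constraint that the player can exploit. More precisely, if $F$ is quasi-concave and continuous in the sense of \S\ref{long}, and $\bar m$ has compact support, then for every $L>0$
\begin{equation}\label{limit}
\lim_{T\to\infty}V_T(\bar m)=\inf_{|u|=1}\ \sup_{\nu\preceq_u\bar m}F(\nu)
\end{equation}
(Theorem \ref{longrun}). For instance, the smallest total variation distance from a prescribed formation that the mass can guarantee in the limit equals their initial discrepancy on half-spaces.

Section \ref{model} fixes the model. Section \ref{value} proves \eqref{formula}, and Section \ref{sharp} discusses its hypotheses. Section \ref{long} proves \eqref{limit}. Section \ref{examples} contains four examples.

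We close with the related literature. The papers \cite{BCM,BCM2} characterize the values of games against a mass through Isaacs equations in Hilbert spaces, and their explicit computations are one-dimensional. For games in Wasserstein spaces see \cite{CQ,MQ,PQ}. For the steering of a mass by Lipschitz fields, without an opponent, see \cite{DMR}.

For finitely many equally fast pursuers, Pshenichnyi \cite{Psh} showed that capture can be forced exactly when the evader is interior to their convex hull. Capture by $k$ pursuers is likewise governed by counting them in half-spaces \cite{Bla,BS}. Formula \eqref{limit} is a counterpart of these criteria for masses and nonlinear payoffs. Its proof combines Moser's construction of a flow from a path of densities \cite{Mos} with the averaging of best responses familiar from approachability theory \cite{Bw,BeSh}.

The closest antecedent of \eqref{formula} is the work of Ivanov and Ledyaev \cite{IL} and Ibragimov \cite{Ibr} on the final distance to the nearest of many independently controlled pursuers. There the value is obtained from a covering of reachable balls, when all the pursuers lie in a half-space having the evader on its boundary. The same hypothesis appears in recent work such as \cite{ABS}. That \emph{one} free pursuer can secure the estimate \eqref{miss} below is a basic step of that method, and we do not claim it. What we add is a single $1/r$-Lipschitz field securing it for all agents simultaneously, the exact value for a surrounded player, and the sharpness results. For two pursuers in the plane with a positive capture radius, a complete solution is given in \cite{CG}.

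\section{The differential game model and preliminary results}\label{model}

Fix $T,L>0$ and a probability density $\bar m$. Let $\cA$ be the set of measurable maps $\alpha:[0,T]\to B(0,1)$. Let $\cB$ be the set of fields $\beta:\R^d\times[0,T]\to B(0,1)$ which are measurable in time and $L$-Lipschitz in space. Controls which agree for a.e.\ time are identified.

An \emph{agent} is a solution of $p'(s)=\beta(p(s),s)$, and we write $\Phi^\beta_s(p(0))=p(s)$. The solution $m(\cdot,s)$ of \eqref{dyn} is the push-forward of $\bar m$ by $\Phi_s^\beta$ (see \cite[Ch.~8]{AGS}). By Gronwall's lemma, any two agents satisfy
\begin{equation}\label{gron}
|p(s)-q(s)|\ge e^{-L|s-s'|}\,|p(s')-q(s')|,\qquad s,s'\in[0,T].
\end{equation}
Hence $\Phi^\beta_s$ is a bi-Lipschitz homeomorphism. The push-forward by it is an isometry of $L^1(\R^d)$, and its inverse multiplies Lebesgue measure by at most $e^{dLT}$.

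Following \cite{EK}, a \emph{strategy} of the player is a map $\gamma:\cB\to\cA$ which is non-anticipating: for every $s$, controls agreeing a.e.\ on $[0,s]$ have images agreeing a.e.\ on $[0,s]$. Strategies $\delta:\cA\to\cB$ of the mass are defined in the same way. The lower value is
\[
V_T(\bar m)=\inf_\gamma\sup_{\beta\in\cB}J(\gamma[\beta],\beta).
\]
We shall construct strategies of the mass which use the current velocity of the player. A small delay turns them into bounds for the lower value. The device is standard, see e.g.\ \cite{CQ}.

\begin{lemma}\label{delay}
Let $\gamma$ and $\delta$ be strategies of the player and of the mass, and let $0<h<T$. There is $\beta\in\cB$ such that, with $\alpha=\gamma[\beta]$, we have $\Phi^\beta_T=\Phi^{\delta[\alpha]}_{T-h}$.
\end{lemma}

\begin{proof}
Define $\Theta:\cB\to\cB$ by $\Theta\beta(\cdot,s)=0$ for $s\le h$ and $\Theta\beta(\cdot,s)=\delta[\gamma[\beta]](\cdot,s-h)$ for $s>h$. If two fields agree on $[0,s]$, their images agree on $[0,\min\{s+h,T\}]$. So the iterates of any field are eventually constant, and the resulting fixed point is the required $\beta$.
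\end{proof}

\begin{lemma}\label{transfer}
In the accumulation game, suppose that a strategy $\delta$ satisfies $J(\alpha,\delta[\alpha])\ge v$ for all $\alpha\in\cA$. Then $V_T(\bar m)\ge v$.
\end{lemma}

\begin{proof}
Given $\gamma$ and $h$, take $\beta$ and $\alpha$ from Lemma \ref{delay}. Since $|\Phi^\beta_T-\Phi_T^{\delta[\alpha]}|\le h$, the field $\beta$ brings a mass at least $v$ into $B(x(T),r+h)$. The agents ending in $B(x(T),r+h)\setminus B(x(T),r)$ start in a set of Lebesgue measure at most $e^{dLT}|B(0,r+h)\setminus B(0,r)|$. As $\bar m$ is integrable, their mass tends to zero with $h$.
\end{proof}

To pass from unit velocities to arbitrary ones, we write every $a\in B(0,1)$ as
\begin{equation}\label{split}
a=\frac{1+|a|}2\,e(a)+\frac{1-|a|}2\,\big(-e(a)\big),
\end{equation}
where $e(a)=a/|a|$ for $a\neq0$, and $e(0)$ is the first coordinate vector $e_1$. We denote by $P(z)=z/\max\{1,|z|\}$ the projection onto $B(0,1)$, which is $1$-Lipschitz.

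\section{The value of the accumulation game}\label{value}

For $|y|\le T$ we set
\[
G(y)=\big\{z:\ |z|^2-2y\cdot z\le r^2+2rT\big\}=B\Big(y,\sqrt{|y|^2+r^2+2rT}\Big).
\]
Note that $G(Tu)=B(Tu,T+r)$ when $|u|=1$.

\begin{theorem}\label{exact}
Consider the accumulation game with $d\ge1$ and $L\ge1/r$. For every probability density $\bar m$ and every $T>0$,
\begin{equation}\label{two}
\min_{|y|\le T}\bar m\big(G(y)\big)\ \le\ V_T(\bar m)\ \le\ \min_{|y|\le T}\bar m\big(B(y,T+r)\big).
\end{equation}
If moreover $\supp\bar m\subset B(0,R)$ and $R^2\le r^2+2rT$, then the three terms coincide and \eqref{formula} holds.
\end{theorem}

The proof rests on the construction of the following field. In it, $\tau$ is the remaining time, $a$ is the current velocity of the player and $z$ is the relative position of an agent. The vector $y$ is the future displacement of the player, on which the field is not allowed to depend.

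\begin{lemma}\label{field}
There are $1/r$-Lipschitz maps $b_{\tau,a}:\R^d\to B(0,1)$, for $\tau>0$ and $|a|\le1$, with $b_{\tau,a}(z)$ Borel in $(\tau,a,z)$, having the following property. If $|y|\le\tau$ and
\[
N:=\sqrt{|z|^2-2y\cdot z+\tau^2}\ \ge\ \tau+r,
\]
then
\begin{equation}\label{key}
(y-z)\cdot b_{\tau,a}(z)+\tau-y\cdot a\ \ge\ N .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{key} is affine in the pair $(a,b_{\tau,a})$, and the two bounds on $b_{\tau,a}$ are preserved by convex combinations. By \eqref{split}, we may therefore assume $|a|=1$.

\smallskip
\emph{Step 1: definition.} For $\tau<r$ we set
\[
b_{\tau,a}(z)=P\Big(\frac{\tau a-z}{r}\Big),\qquad t=\tau .
\]
For $\tau\ge r$ we put
\[
S=r^2+2r\tau,\qquad \theta=\frac{\tau-r}{\tau+r},\qquad E=(\tau+r)^2-|z-\tau a|^2,
\]
and we define $t=t(z)\in\,]0,\tau]$ and the field by
\begin{equation}\label{deft}
\frac{\tau}{t}=1+\frac{\theta E^+}{|z|^2+S},\qquad b_{\tau,a}(z)=P\Big(a-\frac zt\Big).
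\end{equation}
In both cases the agent heads for the point that the player would reach after a time $t$ by keeping its velocity.

\smallskip
\emph{Step 2: the Lipschitz bound.} Only the case $\tau\ge r$ needs a proof. The Jacobian matrix of $z/(|z|^2+S)$ has norm at most $1/(|z|^2+S)$. So, where $E>0$, the Jacobian matrix of $Ez/(|z|^2+S)$ has norm at most
\[
\frac{E+2|z-\tau a||z|}{|z|^2+S}\le\frac{(\tau+r)^2+|z|^2}{|z|^2+S}\le\frac{(\tau+r)^2}{S}\le\frac{\tau+r}{r}.
\]
Here we used $r(\tau+r)\le S\le(\tau+r)^2$. Hence $z\mapsto z/t(z)$ is Lipschitz with constant
\[
\frac1\tau\Big(1+\theta\,\frac{\tau+r}{r}\Big)=\frac1r,
\]
and so is $b_{\tau,a}$.

\smallskip
\emph{Step 3: two inequalities for $t$.} Let $\tau\ge r$. We claim that
\begin{gather}
t<\tau\ \Longrightarrow\ |z-ta|\le t+r,\label{t1}\\
|z|^2+S\ \ge\ 2t\,(r+a\cdot z).\label{t2}
\end{gather}
Both come from the identity $2\tau(r+a\cdot z)=E+|z|^2-r^2$. If $t<\tau$, then $E>0$ and \eqref{deft} gives
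\[
\frac\tau t\,(|z|^2-r^2)\le|z|^2-r^2+E=2\tau(r+a\cdot z).
\]
Thus $|z|^2-r^2\le 2t(r+a\cdot z)$, which is \eqref{t1}. For \eqref{t2}, we use $E\le(\tau+r)^2$ to get
\[
\frac\tau t\,(|z|^2+S)-2\tau(r+a\cdot z)=2r(\tau+r)+\theta E^+-E\ge2r(\tau+r)-(1-\theta)(\tau+r)^2=0 .
\]

\smallskip
\emph{Step 4: proof of \eqref{key}.} Let $D=|z-ta|$ and $\Lambda=\tau-y\cdot a\ge0$. We have $b_{\tau,a}(z)=(ta-z)/\varrho$, where $\varrho=\max\{D,t\}$ if $\tau\ge r$, and $\varrho=\max\{D,r\}$ if $\tau<r$. In either case $\varrho\ge t$. Expanding the scalar product,
\[
2(y-z)\cdot(ta-z)=N^2+D^2-(\tau-t)^2-2t\Lambda .
\]
After multiplication by $2\varrho$, inequality \eqref{key} therefore becomes $Q\ge0$, where
\[
Q=2(\varrho-t)\Lambda+(N-\varrho)^2+D^2-\varrho^2-(\tau-t)^2 .
\]
There are three cases.

(a) $\varrho=D$. Then $Q\ge(N-D)^2-(\tau-t)^2$, which is nonnegative if $t=\tau$. If $t<\tau$, then \eqref{t1} and $N\ge\tau+r$ give $N-D\ge\tau-t$, and again $Q\ge0$.

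(b) $\tau\ge r$ and $\varrho=t$. By $N\ge\tau+r$ and \eqref{t2},
\[
Q\ge(\tau+r-t)^2-(\tau-t)^2+D^2-t^2=|z|^2+S-2t(r+a\cdot z)\ge0 .
\]

(c) $\tau<r$ and $\varrho=r$. Put $k=r-D\ge0$. In $\R^{d+1}$, the point $\big(y,\sqrt{\tau^2-|y|^2}\big)$ has distance $N$ from $(z,0)$ and distance $\sqrt{2\tau\Lambda}$ from $(\tau a,0)$. The triangle inequality gives $\sqrt{2\tau\Lambda}\ge N-D\ge\tau+k$. Hence
\[
Q\ge\frac{(r-\tau)(\tau+k)^2}{\tau}+\tau^2-2rk+k^2=r\Big(\tau+\frac{k^2}\tau\Big)-2\tau k\ge2(r-\tau)k\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Against the constant control $y/T$, only agents starting in $B(y,T+r)$ can end in $B(y,r)$. This gives the upper bound in \eqref{two}.

For the lower bound, consider the strategy
\[
\delta[\alpha](p,s)=b_{T-s,\,\alpha(s)}\big(p-x(s)\big),\qquad 0\le s<T .
\]
It is non-anticipating and takes values in $\cB$. Fix $\alpha$ and an agent $p(\cdot)$, and set
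\[
z(s)=p(s)-x(s),\qquad y(s)=x(T)-x(s),\qquad \tau(s)=T-s .
\]
Then $|y|\le\tau$. Let $N(s)$ be the corresponding quantity of Lemma \ref{field}. On the relatively open set of times where $N-\tau>r$, the function $N$ is locally Lipschitz. Since $z'=b_{\tau,\alpha}(z)-\alpha$ and $y'=-\alpha$, inequality \eqref{key} gives, a.e.\ on this set,
\[
NN'=(z-y)\cdot b_{\tau,\alpha}(z)+y\cdot\alpha-\tau\le-N,
\]
that is, $(N-\tau)'\le0$. So $\max\{r,N-\tau\}$ is nonincreasing. Comparing its values at $T$ and at $0$, we obtain
\begin{equation}\label{miss}
|p(T)-x(T)|\le\max\Big\{r,\ \sqrt{|p(0)|^2-2x(T)\cdot p(0)+T^2}-T\Big\}.
\end{equation}
In particular, every agent starting in $G(x(T))$ ends in $B(x(T),r)$. Lemma \ref{transfer} now gives the lower bound in \eqref{two}.

Finally, assume $R^2\le r^2+2rT$. Write any $y\in B(0,T)$ as $y=\lambda Tu$, with $|u|=1$ and $\lambda\in[0,1]$. For $z\in G(Tu)\cap B(0,R)$ we have
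\[
|z|^2-2y\cdot z=\lambda\big(|z|^2-2Tu\cdot z\big)+(1-\lambda)|z|^2\le r^2+2rT .
\]
Thus $\bar m(G(y))\ge\bar m(B(Tu,T+r))$. So the left-hand side of \eqref{two} is at least the right-hand side of \eqref{formula}, which in turn is at least the right-hand side of \eqref{two}.
\end{proof}

\begin{remark}
The proof gives \eqref{two} also for the upper value $\sup_\delta\inf_\alpha J(\alpha,\delta[\alpha])$. Under the hypotheses of the second part of Theorem \ref{exact}, the game therefore has a value.
\end{remark}

\section{On the sharpness of the hypotheses}\label{sharp}

Throughout this section the payoff is \eqref{acc}.

\subsection{The Lipschitz constant}

\begin{proposition}\label{stiff}
Let $d\ge2$ and $L<1/r$, and let $\bar m>0$ a.e.\ in $B(0,r')$ for some $r'>r$. Then, for every $T>0$,
\[
V_T(\bar m)<\min_{|u|=1}\bar m\big(B(Tu,T+r)\big).
\]
\end{proposition}

\begin{proof}
Let $u$ attain the minimum and put $G=B(Tu,T+r)$. Suppose that $V_T(\bar m)\ge\bar m(G)$. Testing with the constant control $u$, we find $\beta_n\in\cB$ such that the sets $G_n=(\Phi_T^{\beta_n})^{-1}(B(Tu,r))\subset G$ satisfy $\bar m(G\setminus G_n)\to0$.

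Since $-ru\in\partial G$ and $d\ge2$, there are distinct points $p,q\in\partial G$ of norm less than $r'$. Every neighborhood of either point meets $G$ in a set of positive mass. So there are $p_n,q_n\in G_n$ converging to $p,q$. The corresponding agents have speed at most one and end in $B(Tu,r)$. Hence they converge uniformly to the unit-speed motions from $p$ and $q$ towards $Tu$. At time $s$ these two motions are at distance $|p-q|(T+r-s)/(T+r)$. Passing to the limit in \eqref{gron} at the times $T$ and $T-h$, we get $r\ge e^{-Lh}(r+h)$. Letting $h\to0$ gives $L\ge1/r$, a contradiction.
\end{proof}

\subsection{The horizon}

\begin{theorem}\label{turn}
For each $d\ge2$ there is $C_d>0$ with the following property. Let $T\ge C_d\,r$, and put
\[
R=60\sqrt{rT}\quad\text{if }d\ge3,\qquad\quad R=3\,(rT^2)^{1/3}\quad\text{if }d=2 .
\]
There is a smooth probability density $\bar m$, supported in $B(0,R)$, such that for every $L>0$
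\[
V_T(\bar m)<\min_{|y|\le T}\bar m\big(B(y,T+r)\big).
\]
\end{theorem}

The mass will consist of $d+1$ small clusters. An initial run in the direction $e_1$ forces the motion of $d$ of them, and the last one is then unable to cover all the remaining exits.

We first introduce some notation. Write $z=(z_1,z')\in\R\times\R^{d-1}$. We say that $z$ \emph{guards} a unit vector $u$ \emph{at range} $t$ if $|z-tu|\le t+r$, that is, if
\begin{equation}\label{guard0}
u\cdot z+r\ge\frac{|z|^2-r^2}{2t}.
\end{equation}
The unit vectors other than $e_1$ are parametrized by
\[
u(\xi)=\frac{(|\xi|^2-1,\ 2\xi)}{|\xi|^2+1},\qquad\xi\in\R^{d-1},
\]
and $z$ guards $u(\xi)$ at range $t$ if and only if
\begin{equation}\label{guard}
2(\xi\cdot z'-z_1)\ge(1+|\xi|^2)\,\Delta_t(z),\qquad \Delta_t(z):=\frac{|z-te_1|^2-(t+r)^2}{2t}.
\end{equation}

Let $\Sigma=\{\xi:\ \xi\cdot n_i\le c_i,\ i=1,\dots,d\}$ be a simplex in $\R^{d-1}$, with $|n_i|=1$ and $c_i>0$. For $i=1,\dots,d$, let $z^i$ be the positive multiple of $(c_i,n_i)$ with $\Delta_T(z^i)=0$. This equation reads $|z^i|^2-2Tz^i_1=r^2+2rT$, and it implies
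\begin{equation}\label{size}
z^i_1\ge\frac{2Tc_i^2}{1+c_i^2},\qquad|z^i|\le2Tc_i+\sqrt{r^2+2rT}.
\end{equation}
The next lemma provides the configuration.

\begin{lemma}\label{config}
Let $T/r$ be large enough, depending on $d$, and let $R$ be as in Theorem \ref{turn}. There are a simplex $\Sigma$ as above, a point $z^0$, a time $t\in\,]0,T[$ and a nonempty finite set $\Xi\subset\R^{d-1}$ such that:
\begin{itemize}
\item[(i)] $|z^i|\le R$ for $i=0,\dots,d$, and $r\le R\le T$;
\item[(ii)] $\Delta_T(z^0)>0$, and $z^0$ guards $u(\xi)$ at range $T$ for all $\xi\in\Sigma$;
\item[(iii)] $\xi\cdot n_i<c_i(1-\eta/z_1^i)$ for all $\xi\in\Xi$ and $i=1,\dots,d$, where $\eta=r(T-t)/(t+r)$;
\item[(iv)] no point $w$ with $w_1\le z_1^0$ guards all the vectors $u(\xi)$, $\xi\in\Xi$, at range $t$.
\end{itemize}
\end{lemma}

\begin{proof}
All asymptotics refer to $T/r\to\infty$ with $d$ fixed. When $\Delta_T(z^0)>0$, condition \eqref{guard} for $z^0$ defines a convex set of $\xi$. So (ii) need only be checked at the vertices of $\Sigma$.

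\smallskip
\emph{The case $d\ge3$.} Let $\kappa=\sqrt{20r/T}$ and $t=T/5$. Let $v_1,\dots,v_{d-1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^{d-2}$. We take for $\Sigma$ the simplex with vertices $(-\kappa,0)$ and $\xi^j=(6\kappa,2v_j)$, and we set
\[
\Xi=\big\{\tfrac34\xi^1,\dots,\tfrac34\xi^{d-1}\big\},\qquad z^0=(-60r,\ T\kappa,\ 0,\dots,0).
\]
The facet containing all the $\xi^j$ has $c_i=6\kappa$. The other facets have normals proportional to $\big(-1,-\frac72(d-2)\kappa v_j\big)$, so they have $c_i=\kappa(1+o(1))$. Since $12\sqrt{20}+\sqrt2<60$, property (i) follows from \eqref{size}. Moreover \eqref{size} gives $z_1^i\ge T\kappa^2=20r$, while $\eta<4r$. So $1-\eta/z^i_1>3/4$, and (iii) holds.

We have $\Delta_T(z^0)=(69+o(1))r$. At the vertex $(-\kappa,0)$, the two sides of \eqref{guard} are $80r$ and $(69+o(1))r$. At $\xi^j$ they are $360r$ and $(345+o(1))r$. This proves (ii).

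The average of $u(\xi)$ over $\Xi$ has the form $(\bar u_1,\bar u_2,0,\dots,0)$, with $\bar u_1\ge5/13$ and $0\le\bar u_2\le3\kappa$. If a point $w$ violated (iv), averaging \eqref{guard0} would give
\[
\frac5{13}\cdot60r\le-\bar u_1w_1\le r+\frac{r^2}{2t}+\bar u_2w_2-\frac{w_2^2}{2t}\le r+\frac{r^2}{2t}+\frac{t\bar u_2^2}{2}\le(19+o(1))\,r,
\]
which is false.

\smallskip
\emph{The case $d=2$.} Let $\kappa=(3r/T)^{1/3}$, and take
\[
t=T\kappa/3,\qquad\Sigma=[-\kappa,\kappa],\qquad\Xi=\{0\},\qquad z^0=(-T\kappa,0).
\]
Property (i) follows from \eqref{size} and $2\cdot3^{1/3}<3$. Property (ii) holds because $\Delta_T(z^0)=(1+o(1))T\kappa$, while the left-hand side of \eqref{guard} is $2T\kappa$. For (iii), note that $z_1^i\ge T\kappa^2=rT/t>\eta$. Finally, $u(0)=-e_1$, and $w_1\le-3t$ implies $|w+te_1|\ge2t>t+r$. This is (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{turn}]
Take the configuration of Lemma \ref{config} and put $v=1/(d+1)$. For $\ep\in\,]0,1[$, let $\bar m_\ep$ be the sum of $d+1$ smooth nonnegative functions of mass $v$, supported respectively in the balls $B((1-\ep)z^i,\ep r)$, $i=0,\dots,d$. These balls lie in $B(0,R)$.

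\smallskip
\emph{Straight runs.} By \eqref{guard}, for $i\ge1$ the point $z^i$ guards at range $T$ the vector $e_1$ and every $u(\xi)$ with $\xi\cdot n_i\ge c_i$. By (ii), every unit vector is therefore guarded by one of $z^0,\dots,z^d$. The balls $B(z^i,T+r)$ are convex and contain the origin, so they cover $B(0,T)$. If $|y|\le T$ and $|z^i-y|\le T+r$, then $|(1-\ep)z^i-y|\le T+r-\ep r$, and the whole $i$-th cluster lies in $B(y,T+r)$. Hence
\[
\min_{|y|\le T}\bar m_\ep\big(B(y,T+r)\big)\ge v .
\]

\smallskip
\emph{One turn.} Let the player run in the direction $e_1$ until the time $T-t$, and let $\mu$ be the distribution of the mass relative to the player at that time. The player then runs in a direction $u$ minimizing $\mu(B(tu,t+r))$. This strategy is non-anticipating, and the payoff is at most that minimum. It is enough to show that, for some $\ep$, the supremum of this minimum over all fields, of any Lipschitz constant, is less than $v$.

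Suppose not. Let $\ep\to0$ along a sequence, choose almost optimal fields, and pass to weak limits of the clusters. We obtain a measure $\mu=\mu^0+\dots+\mu^d$, where $\mu^i$ has mass $v$ and is supported in
\[
K_i=B\big(z^i-(T-t)e_1,\ T-t\big).
\]
Since balls are closed, it satisfies
\begin{equation}\label{cover}
\mu\big(B(tu,t+r)\big)\ge v\qquad\text{for all }|u|=1 .
\end{equation}

By (ii), $K_0$ does not meet $B(te_1,t+r)$. For $i\ge1$, the ball $K_i$ meets it at the single point
\[
w^i=\frac{t+r}{T+r}\,(z^i-\eta e_1).
\]
These points are distinct, and $\Delta_t(w^i)=0$. By \eqref{guard},
\begin{equation}\label{wi}
w^i\text{ guards }u(\xi)\text{ at range }t\iff\xi\cdot n_i\ge c_i(1-\eta/z^i_1).
\end{equation}

Fix $i\ge1$. The $d-1$ normals $n_j$, $j\neq i$, are linearly independent, so there is $\zeta$ with $\zeta\cdot n_j<0$ for all of them. As $k\to\infty$ we have $u(k\zeta)\to e_1$. Together with \eqref{wi}, this shows that each point of $K_0\cup\dots\cup K_d$ other than $w^i$ lies outside $B(tu(k\zeta),t+r)$ for all large $k$. By \eqref{cover} and dominated convergence, $\mu(\{w^i\})\ge v$. Since $w^i$ belongs only to $K_i$, the measure $\mu^i$ is concentrated at $w^i$.

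By (iii) and \eqref{wi}, none of the $w^i$ guards any $u(\xi)$ with $\xi\in\Xi$. So \eqref{cover} forces $\mu^0$-almost every point to guard all these vectors. But every $w\in K_0$ has $w_1\le z^0_1$, and this contradicts (iv).
\end{proof}

\section{The long-horizon limit for quasi-concave payoffs}\label{long}

Let $\cM_R$ be the set of probability densities supported in $B(0,R)$, and let $\cM=\bigcup_R\cM_R$. We assume the following.
\begin{itemize}
\item[(H)] The restriction of $F:\cM\to\R$ to each $\cM_R$ is continuous for the $L^1$ norm, and $F(\lambda\nu+(1-\lambda)\nu')\ge\min\{F(\nu),F(\nu')\}$ for all $\nu,\nu'\in\cM$ and $\lambda\in[0,1]$.
\end{itemize}

\begin{theorem}\label{longrun}
Assume {\rm(H)}, and let $d\ge1$, $L>0$ and $\bar m\in\cM$. Then \eqref{limit} holds in $]-\infty,+\infty]$, the supremum being taken over $\nu\in\cM$.
\end{theorem}

We first reduce the responses of the mass to finitely many, each of them valid for a whole set of directions.

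\begin{lemma}\label{plans}
Let $\lambda\in\R$ be smaller than the right-hand side of \eqref{limit}. There are $\eta>0$, a Borel partition $U_1,\dots,U_n$ of the unit sphere, densities $\nu_i\in\cM$ with $F(\nu_i)>\lambda$, and couplings $\pi_i$ of $\bar m$ and $\nu_i$, such that
\[
(w-z)\cdot u\le-\eta\,|w-z|\qquad\text{for all }u\in U_i\text{ and }(z,w)\in\supp\pi_i .
\]
\end{lemma}

\begin{proof}
For each unit vector $u$ choose $\nu\preceq_u\bar m$ with $F(\nu)>\lambda$. Couple the projections of $\bar m$ and $\nu$ on the direction $u$ by their quantile functions, and lift this coupling to $\R^d\times\R^d$ by disintegration. We get a coupling on whose support $(w-z)\cdot u\le0$.

Now translate $\nu$ by $-\ep u$. For $\ep>0$ small, (H) preserves $F(\nu)>\lambda$, and we have $(w-z)\cdot u\le-\ep$. On the support of the coupling, $|w-z|$ is bounded by some $C$. So every $u'$ with $|u'-u|<\ep/(2C)$ satisfies
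\[
(w-z)\cdot u'\le-\frac\ep2\le-\frac{\ep}{2C}\,|w-z| .
\]
We conclude by the compactness of the sphere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{longrun}]
If the player uses a constant unit velocity $u$, then $(p(s)-x(s))\cdot u$ is nonincreasing for every agent. The final relative density $\nu$ then satisfies $\nu\preceq_u\bar m$. So $V_T(\bar m)$ never exceeds the right-hand side of \eqref{limit}.

Conversely, take $\lambda$ and the other data from Lemma \ref{plans}. We show that $V_T(\bar m)\ge\lambda$ for all large $T$.

\smallskip
\emph{Step 1: smoothing.} Choose $R$ with $\bar m,\nu_1,\dots,\nu_n\in\cM_R$, and let $K$ be the convex hull of the $\nu_i$. It is compact in $L^1$, and $F>\lambda$ on $K$ by (H). So there is $\ep>0$ such that
\begin{equation}\label{nbhd}
\nu\in\cM_{R+2},\quad\operatorname{dist}_{L^1}(\nu,K)\le5\ep\quad\Longrightarrow\quad F(\nu)>\lambda .
\end{equation}
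Choose a smooth mollifier $\chi\ge0$, supported in $B(0,1)$, such that convolution with $\chi$ changes each of $\bar m,\nu_1,\dots,\nu_n$ by at most $\ep$ in $L^1$. Put $\kappa=\ep/|B(0,R+1)|$. The fields
\[
j_i(p)=\int\!\!\int_0^1(w-z)\,\chi\big(p-z-\vartheta(w-z)\big)\,d\vartheta\,d\pi_i(z,w)
\]
are smooth and supported in $B(0,R+1)$, and they satisfy
\begin{equation}\label{flux}
\div j_i=(\bar m-\nu_i)*\chi,\qquad u\cdot j_i\le-\eta\,|j_i|\quad\text{for }u\in U_i .
\end{equation}

\smallskip
\emph{Step 2: the strategy.} With the notation of \eqref{split}, define the weights
\[
q_i(a)=\frac{1+|a|}2\,\one_{U_i}\big(e(a)\big)+\frac{1-|a|}2\,\one_{U_i}\big(-e(a)\big),
\]
whose sum is one. Let $T_0$ be a large number, fixed below, and let $T\ge T_0+1$. Given $\alpha\in\cA$, for $s\le T_0$ we set
\[
\rho(\cdot,s)=\kappa+\bar m*\chi+\sum_{i=1}^n\Big(\frac1{T_0}\int_0^sq_i(\alpha(s'))\,ds'\Big)(\nu_i-\bar m)*\chi,
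\]
\[
v(\cdot,s)=\frac{1}{T_0\,\rho(\cdot,s)}\sum_{i=1}^nq_i(\alpha(s))\,j_i .
\]
For $s>T_0$ we set $v=0$. The strategy of the mass is
\[
\delta[\alpha](p,s)=\alpha(s)+v\big(p-x(s),s\big).
\]

It is non-anticipating, and we check that it takes values in $\cB$. The function $\rho-\kappa$ is a convex combination of $\bar m*\chi$ and the $\nu_i*\chi$. Hence $\rho\ge\kappa$, and $v$ and its spatial gradient are bounded by $C/T_0$, with $C$ independent of $\alpha$ and $T_0$. Fix $T_0$ so large that $C/T_0\le L$ and $|j_i|/(T_0\kappa)\le2\eta$ for all $i$. By \eqref{split}, $\alpha+v$ is a convex combination of two vectors of the form $u+\omega$, with $u\in U_i$ and $\omega=j_i/(T_0\rho)$. By \eqref{flux},
\[
|u+\omega|^2\le1-2\eta|\omega|+|\omega|^2\le1 .
\]
So $\delta[\alpha]\in\cB$.

\smallskip
\emph{Step 3: the final density.} The relative density $\tilde m(\cdot,s)=m(x(s)+\cdot\,,s)$ solves the continuity equation with field $v$. By \eqref{flux}, so does $\rho$ on $[0,T_0]$. The flow of $v$ preserves $B(0,R+1)$, and hence also the $L^1$ distance between $\tilde m$ and $\rho$ on this ball. Initially this distance is at most $2\ep$. On the same ball, $\rho(\cdot,T_0)$ is within $2\ep$ of an element of $K$. Therefore, for every $\alpha$ and every $s\ge T_0$,
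\[
\tilde m(\cdot,s)\in\cM_{R+1},\qquad\operatorname{dist}_{L^1}\big(\tilde m(\cdot,s),K\big)\le4\ep .
\]

Choose $h\in\,]0,1[$ so that translations of length at most $h$ change every element of $K$ by at most $\ep$ in $L^1$. Given a strategy $\gamma$, take $\beta$ and $\alpha$ from Lemma \ref{delay}. The final relative density produced by this pair is a translate of $\tilde m(\cdot,T-h)$ by a vector of length $|x(T)-x(T-h)|\le h$. By \eqref{nbhd}, $J(\gamma[\beta],\beta)>\lambda$. Hence $V_T(\bar m)\ge\lambda$.
\end{proof}

\begin{remark}
Each spatial derivative of the field $\delta[\alpha]$ is $O(1/T_0)$. Thus Theorem \ref{longrun} remains true if positive bounds are also imposed on the sup norms of finitely many higher derivatives of $\beta$. The proof gives no rate of convergence.
\end{remark}

\section{Comments on four examples}\label{examples}

\subsection{Accumulation on the line}\label{oned}

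For $d=1$ and $L\ge1/r$, the upper bound in \eqref{two} is attained for every $\bar m$ and every $T$:
\begin{equation}\label{line}
V_T(\bar m)=\min_{|y|\le T}\int_{y-T-r}^{y+T+r}\bar m .
\end{equation}
Indeed, let $\delta[\alpha](p,s)=P\big((x(s)-p)/r\big)$. While $p-x>r$, an agent has velocity $-1$, so $p-x$ does not increase. An agent with $p(T)>x(T)+r$ has therefore moved with velocity $-1$ all the time, and $p(0)>x(T)+T+r$. The left side is symmetric, and Lemma \ref{transfer} gives \eqref{line}.

The ansatz of \cite[\S5.1]{BCM} expresses the value as the mass of an interval of length $2(T+r)$ containing $[-r,r]$, whose endpoints solve a switching differential equation. Formula \eqref{line} confirms this form, and identifies the interval in general as one of least mass.

\subsection{A Gaussian mass}

The bounds \eqref{two} can coincide without compact support. Let $d\ge2$ and $L\ge1/r$, and let $\bar m$ be the Gaussian density with mean $z_*$ and covariance $\sigma^2I$. Let $u$ be a unit vector with $z_*=-|z_*|u$. We claim that, in the accumulation game,
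\[
r^2+2rT\ge d\sigma^2\quad\Longrightarrow\quad V_T(\bar m)=\bar m\big(B(Tu,T+r)\big).
\]

The mass of a ball of fixed radius decreases with the distance of its center from $z_*$. So, among the points with $|y|=k$, the quantity $\bar m(G(y))$ is least at $y=ku$. By \eqref{two}, it suffices to show that $\bar m(G(ku))$ is nonincreasing in $k$. Put $S=r^2+2rT$ and $\varrho=\sqrt{k^2+S}$. If $n$ is the outer normal, then
\[
\frac{d}{dk}\,\bar m\big(G(ku)\big)=\int_{\partial G(ku)}\Big(u\cdot n+\frac k\varrho\Big)\,\bar m .
\]
On this sphere $\bar m$ is proportional to $e^{-\kappa\,u\cdot n}$, with $\kappa=(k+|z_*|)\varrho/\sigma^2$. The corresponding mean of $-u\cdot n$ is the ratio of modified Bessel functions
\[
\frac{I_{d/2}(\kappa)}{I_{d/2-1}(\kappa)}\ \ge\ \frac{\kappa}{d/2+\sqrt{\kappa^2+d^2/4}},
\]
where the inequality is due to Amos \cite{Am}. The last expression is at least $q\in[0,1[$ exactly when $\kappa\ge dq/(1-q^2)$. For $q=k/\varrho$ this reads $\kappa\ge dk\varrho/S$, which follows from $S\ge d\sigma^2$.

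\subsection{Half-space depth and formations}

Let $\bar m\in\cM$ and $L>0$. In the accumulation game, Theorem \ref{longrun} gives
\[
\lim_{T\to\infty}V_T(\bar m)=\min_{|u|=1}\bar m(\{z\cdot u\ge-r\}).
\]
Indeed, $B(0,r)$ lies in $\{z\cdot u\ge-r\}$, and the part of $\bar m$ in $\{z\cdot u\ge-r+\ep\}$ can be moved into $B(0,r)\cap\{z\cdot u<-r+\ep\}$ while respecting $\preceq_u$. For $r=0$, the right-hand side is the half-space depth of the origin in the sense of Tukey \cite{Tu}. In particular, the loss found in Proposition \ref{stiff} vanishes in the limit.

Now fix $g\in L^1(\R^d)$, nonnegative and with compact support, and let
\[
F(m)=\int\min\{m,g\}.
\]
Agents count only up to the density $g$, which may describe a congestion limit or a formation around the player. This payoff satisfies (H). We claim that
\begin{equation}\label{cut}
\lim_{T\to\infty}V_T(\bar m)=\inf_H\big(\bar m(H)+g(\R^d\setminus H)\big),
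\end{equation}
where $H$ ranges over the closed half-spaces.

Fix $u$, and let $v$ be the infimum in \eqref{cut} restricted to the half-spaces $H=\{z\cdot u\ge c\}$. If $\nu\preceq_u\bar m$, then $F(\nu)\le\nu(H)+g(\R^d\setminus H)$ for each of them, so $F(\nu)\le v$. Conversely, note that $v\le\min\{1,g(\R^d)\}$. So we can choose $c_1,c_2$ such that $m_1=\bar m\one_{\{z\cdot u\ge c_1\}}$ and $g_1=g\one_{\{z\cdot u<c_2\}}$ both have mass $v$. For each $H$ as above,
\[
g_1(H)=\big(v-g(\R^d\setminus H)\big)^+\le\min\{v,\bar m(H)\}=m_1(H).
\]
Hence $\nu=\bar m-m_1+g_1$ satisfies $\nu\preceq_u\bar m$ and $F(\nu)\ge v$. Theorem \ref{longrun} now gives \eqref{cut}.

If $g$ is a probability density, then $1-F(m)=\frac12\|m-g\|_{L^1}$. The total variation distance from the formation $g$ that the mass can guarantee therefore converges to $\sup_H|\bar m(H)-g(H)|$.

\subsection{The barycenter}

Quasi-concavity cannot be dropped from (H). Take $F(m)=|\int z\,m(z)\,dz|^2$, the payoff of \cite[\S5.2]{BCM}. The right-hand side of \eqref{limit} is $+\infty$, because $\nu$ may be any translate of $\bar m$ in the direction $-u$. On the other hand, the strategy
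\[
\gamma[\beta](s)=\int\beta(p,s)\,m(p,s)\,dp
\]
keeps the relative position of the barycenter fixed, so $V_T(\bar m)\le F(\bar m)$ for all $T$.

\end{document}
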